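# Uniform Convergence and Learnability under Samplable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a fixed distribution, a concept class can be polynomial–sample learnable without being polynomially uniformly convergent. We show that, for classes with an efficiently solvable consistency problem, this gap is governed by pseudorandomness. If one–way functions exist, the two properties are equivalent over the efficiently samplable distributions. Both are then characterized by the expected shattered fraction of a sample, although the Vapnik–Chervonenkis dimension characterizes neither. The equivalence implies NP ⊄ P/poly, so an unconditional proof would separate these classes.

We also prove two results without assumptions. Polynomial–sample learnability over the samplable distributions implies learnability by polynomial–size circuits under each of them. At inverse–polynomial accuracy, uniform convergence under a single distribution is equivalent to learnability under all distributions computationally indistinguishable from it.

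## 1 Introduction

In Valiant's *PAC model* [Va84] a learner sees random points labelled by an unknown concept from a known class, and must find a hypothesis that is probably close to that concept. When the distribution of the points is arbitrary, the theory rests on two facts [VaCh71] [BlEhHaWa89]. First, polynomially many examples suffice for learning exactly when they suffice for uniform convergence of relative frequencies to probabilities. Second, for such a class, an efficient way of fitting a labelled sample gives an efficient learner. Both facts are proved through the Vapnik–Chervonenkis (VC) dimension.

Under a fixed distribution, learnability is described instead by the covers of Benedek and Itai [BeIt88]. Bertoni, Campadelli, Morpurgo and Panizza [BeCaMoPa92] characterized polynomial uniform convergence in this setting by the decay of $M(n,t)$, the expected shattered fraction of a sample of size $t$. They showed that learnability is strictly weaker, and asked for an informational parameter that captures it. Hopkins et al. [HoKaLoMa23] study relaxations of uniform convergence for general families of distributions.

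Guarantees of the classical kind can be recovered by asking the learner to test or certify its distribution. This was shown by Gollakota, Klivans and Kothari [GoKlKo23] and by Dughmi and Pour [DuPo26]. Their arguments confront the learner with the uniform distribution on a large random sample, which is as hard to generate as the sample is large.

Between one distribution and all distributions lie those that can be sampled efficiently. Learning under these was introduced by Blum et al. [BlFuKeLi93]. Blanc et al. [BlKoLaStTa25] proved that classes of exponential VC dimension can be learnable in this model, and asked what characterizes its sample complexity. Do the two basic facts survive the loss of the VC dimension? And what exactly separates learnability from uniform convergence under one distribution?

In this paper we answer these questions for *feasible* families, those for which small circuits decide whether a labelled sample agrees with some concept.

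1. If one–way functions exist, then over the samplable distributions polynomial–sample learnability is equivalent to polynomial uniform convergence, and $M(n,t)$ characterizes both (Theorem 4.1). The equivalence fails if NP ⊆ P/poly (Theorem 4.4).
2. With no assumption, polynomial–sample learnability over the samplable distributions implies learnability by polynomial–size circuits under each of them, from random examples alone (Theorem 5.1).
3. With no assumption, and at inverse–polynomial accuracy, uniform convergence under a distribution is equivalent to learnability under every distribution computationally indistinguishable from it (Theorem 3.1).

Cryptographic hardness thus plays the opposite of its usual role: it guarantees that learning by consistency works. The common tool is Lemma 3.1, which turns any failure of uniform convergence into an efficient statistical test. For a learnable family this test rejects all compressible samples, so it acts as a natural proof in the sense of Razborov and Rudich [RaRu97].

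Section 2 collects definitions and known facts. Section 3 constructs the test and treats a single distribution. Sections 4 and 5 treat sample complexity and computational complexity under samplable distributions.

**Notation.** We write $\#A$ for cardinality, $\triangle$ for symmetric difference, $\oplus$ for exclusive or, and $\log$ for the binary logarithm. Circuits have fan–in two, and their size counts inputs and outputs too. For an absolute integer $c_0$, there are at most $2^{c_0s\log s}$ circuits of size at most $s$. Implicit constants may depend on the concept family, but on nothing else.

## 2 Preliminary Definitions and Results

Let $X_n=\{0,1\}^n$ and let $F=\{F_n\}_{n\ge1}$, where $F_n$ is a nonempty class of Boolean functions on $X_n$. We identify functions with sets.

For $\underline x=(x_1,\dots,x_t)$, let $\Delta(\underline x)$ be the number of vectors $(f(x_1),\dots,f(x_t))$ with $f\in F_n$. Let $d(\underline x)$ be the largest cardinality of a subset of $\{x_1,\dots,x_t\}$ that is *shattered*, that is, on which $F_n$ realizes every labelling. By [Sa72],

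$$\log\Delta(\underline x)\le d(\underline x)\log(t+1). \tag{1}$$

For $\underline x$ drawn from $P^t$, put

$$M_P(n,t)=\frac{\mathrm E\,d(\underline x)}{t},\qquad \pi^{(t)}=\sup_{f\in F_n}\Big|\frac1t\sum_{i=1}^t f(x_i)-\mathrm E_Pf\Big| .$$

Passing to a random subsample shows that $M_P(n,t)$ and $\mathrm E\pi^{(t)}$ are nonincreasing in $t$. The next two lemmas are standard. The first is a form of the characterization in [BeCaMoPa92] with explicit constants.

**Lemma 2.1** *Writing $M=M_P(n,t)$,*
$$\frac M4-\frac1{2\sqrt t}\ \le\ \mathrm E\pi^{(t)}\ \le\ \sqrt{8\big(M\ln(t+1)+1/t\big)}.$$

**Proof.** Symmetrization and the maximal inequality for finite classes give $\mathrm E\pi^{(t)}\le2\,\mathrm E\sqrt{2\ln(2\Delta)/t}$. Now use (1) and concavity.

For the other bound let $\sigma_i$ be independent uniform signs. Choose $f$, as a function of the signs on a largest shattered subset only, to be 1 exactly at the positive signs of that subset. This gives $\mathrm E\sup_f\frac1t\sum_i\sigma_if(x_i)\ge M/2$. By desymmetrization the left side is at most $2\mathrm E\pi^{(t)}+1/\sqrt t$. □

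The class $\{f\triangle g\mid g\in F_n\}$ shatters the same sets as $F_n$. Hence the upper bound also applies to the expected error of any rule that returns a member of $F_n$ consistent with the examples.

**Lemma 2.2** *Let $\underline z$ have length $k$ and let $d=d(\underline z)\ge1$. Under the uniform distribution on the entries of $\underline z$, learning with accuracy $d/8k$ and confidence $1/2$ requires at least $d/8-1$ examples.*

**Proof.** A Hamming ball of radius $d/4$ occupies at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. So there are at least $e^{d/8}$ concepts at pairwise distance greater than $d/4k$. As in [BeIt88], fix the $m$ sample points and the learner's coins. At most $2^m$ hypotheses can be returned, and each is accurate for at most one of these concepts. Averaging gives $2^m\ge e^{d/8}/2$. □

A *sampler* of size $s$ is a circuit $S:\{0,1\}^\ell\to X_n$ of size at most $s$, with $\ell\ge1$. Thus $\ell,n\le s$. Its output distribution on a uniform input is denoted by $P_S$.

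**Definition 2.1** *Over the samplable distributions, $F$ is*

- polynomially uniformly convergent *if $P_S^t\{\pi^{(t)}>\epsilon\}<\delta$ for all $t\ge p(s,1/\epsilon,1/\delta)$;*
- polynomial–sample learnable *if some rule using $p(s,1/\epsilon,1/\delta)$ examples has, for every target in $F_n$, error at most $\epsilon$ under $P_S$ with probability at least $1-\delta$;*
- efficiently learnable *if this rule can be a randomized circuit of size $p(s,1/\epsilon,1/\delta)$ whose hypotheses are circuits.*

*In each case one polynomial $p$ must serve for all $n,s,\epsilon,\delta$ and all samplers $S$ of size $s$. The rule may depend on $S,\epsilon,\delta$.*

**Definition 2.2** *The* consistency problem *of $F$ asks, given $n$ and a sequence of labelled points of $X_n$, whether some $f\in F_n$ agrees with all of them. The family is* feasible *if this problem is in* P/poly.

Feasibility bounds neither the VC dimension nor the circuit size of the concepts. For instance, the separating example of [BeCaMoPa92], consisting of all sets of at most $2^{n/2}$ points, is feasible.

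A *predictor with error $\epsilon$* is a randomized circuit that receives random labelled examples and a fresh random point, and for every target mislabels that point with probability at most $\epsilon$. Fixing its examples and coins gives a hypothesis. By Markov's inequality, a predictor with error $\epsilon\delta$ gives a learner with accuracy $\epsilon$ and confidence $1-\delta$.

The *completion* of a partly labelled sequence is its lexicographically first consistent labelling. It is found by solving one consistency problem for each missing label.

**Lemma 2.3** *Fix $f\in F_n$ and $\underline x$ of length $k$. Choose a position $i$ uniformly and hide its label. Hide each other label independently with probability $1/2$. Then the completion errs at $i$ with probability at most $2(\log\Delta(\underline x)+2)/k$.*

**Proof.** Suppose first that every label is hidden independently with probability $1/2$. A labelling with $e$ errors agrees with the visible labels with probability $2^{-e}$. The expected number of errors of the completion is therefore at most $\sum_{e\ge1}\min\{1,\Delta2^{-e}\}\le\log\Delta+2$. Errors occur only at hidden positions, so conditioning on position $i$ being hidden doubles its probability of error. □

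Inserting a fresh point at a random position among $t-1$ examples, we obtain for every feasible family a predictor of size polynomial in $n,t$, with error at most

$$2M_P(n,t)\log(t+1)+4/t. \tag{2}$$

A sequence of $k=2^j\ge2$ strings has *complexity* at most $s$ if a circuit of size at most $s$ maps each $i\in\{0,1\}^j$ to the $i$-th string.

One–way functions are understood to be secure against polynomial–size circuits at all large lengths. We use two known results. The first is from [HaImLeLu99] and [GoGoMi86]. The second is the composition of their black–box reductions with that of Impagliazzo and Luby [ImLu89]; see [BiCaKoRaSa22] for its use in learning.

**Theorem 2.1**

1. *If one–way functions exist, there are a constant $a$ and keyed functions $\varphi_\kappa:\{0,1\}^\lambda\to\{0,1\}$ of circuit size at most $\lambda^a$ with the following property. For every polynomial $q$ and all large $\lambda$, no oracle circuit of size $q(\lambda)$ distinguishes $\varphi_\kappa$, for random $\kappa$, from a random function with advantage $1/2$.*
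2. *There is a constant $a$ with the following property. For every sampler $S:\{0,1\}^\ell\to X_n$ of size $s$, every $0<\eta\le1/2$ and every power of two $k\ge2$, there is a distribution on sequences in $(\{0,1\}^\ell)^k$ of complexity at most $(s\log k/\eta)^a$ such that any circuit of size $\sigma$ distinguishing it from the uniform distribution with advantage $1/2$ yields a randomized circuit $V$ of size $(\sigma ks/\eta)^a$ that inverts $S$. Inversion means that, for uniform $r$, the pairs $(V(S(r)),S(r))$ and $(r,S(r))$ are within statistical distance $\eta$.*

## 3 Uniform convergence and learnability: distribution–dependent case

When uniform convergence fails, a random sample tends to contain a large shattered subset. Finding that subset may be hard even for a feasible family. We show that a small circuit can nevertheless select, from a shorter sample, many points on which random labels are consistent.

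**Definition 3.1** *An* $\epsilon$–test of length $k$ *for $P$ is a randomized circuit $D$ on $X_n^k$ such that*

1. *$D$ accepts a sample from $P^k$ with probability at least $3/4$;*
2. *$D$ accepts any fixed $\underline z$ with probability at most $\Delta(\underline z)2^{-\epsilon k/2}$.*

The selecting circuit is built by the boosting argument that Trevisan, Tulsiani and Vadhan [TrTuVa09] use for the dense model theorem.

**Lemma 3.1** *Let $F$ be feasible, $P$ any distribution on $X_n$, $0<\epsilon\le1/2$, and $k\ge32/\epsilon$ a power of two. If $M_P(n,t)\ge2\epsilon$ for some $t\ge2^{19}nk^5$, then $P$ has an $\epsilon$–test of length $k$ and size $(nk)^{O(1)}$.*

**Proof.** Let $Y=(X_n\times\{0,1\})\cup\{\bot\}$. Define $T:Y^k\to\{0,1\}$ to be 1 iff at least $\epsilon k/2$ entries differ from $\bot$ and these entries are consistent with some concept. The function $T$ is symmetric and has circuits of polynomial size. For $\rho\in Y^{k-1}$ put

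$$\tau_\rho(x)=\frac{T(\rho,(x,0))+T(\rho,(x,1))}2-T(\rho,\bot)\in[-1,1].$$

Let $\mathcal T$ consist of the functions $\pm\tau_\rho$ and $0$. Then $\#\mathcal T\le2^{3nk}$.

Put $\gamma=1/(16k)$ and $J=\gamma^{-2}$. An *update* replaces $w:X_n\to[0,1]$ by $w+\gamma\tau$ truncated to $[0,1]$, for some $\tau\in\mathcal T$. Let $\mathcal W$ be the set of functions obtained from $0$ by at most $J$ updates. Then $\#\mathcal W\le2^{3nkJ}$.

By Hoeffding's inequality, a sample from $P^t$ satisfies

$$\Big|\frac1t\sum_iw(x_i)\tau(x_i)-\mathrm E_P[w\tau]\Big|\le\gamma\quad\text{for all }w\in\mathcal W,\ \tau\in\mathcal T, \tag{3}$$

except with probability at most $2^{3nk(J+1)+1}e^{-\gamma^2t/2}<1/k<\epsilon$. Since $M_P(n,t)\ge2\epsilon$, it satisfies $d(\underline x)\ge\epsilon t$ with probability at least $\epsilon$. Fix a sample with both properties. Let $I$ be a set of at least $\epsilon t$ indices whose points are distinct and shattered, and let $b_i$ be the indicator of $i\in I$.

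Start from $w=0$. As long as some $\tau\in\mathcal T$ satisfies $\frac1t\sum_i(b_i-w(x_i))\tau(x_i)>\gamma$, update $w$ with it. Each update lowers $\frac1t\sum_i(b_i-w(x_i))^2$ by more than $2\gamma^2-\gamma^2=\gamma^2$, since truncation can only lower it further. The process therefore stops at some $w\in\mathcal W$. By (3),

$$\Big|\frac1t\sum_{i\in I}\tau_\rho(x_i)-\mathrm E_P[w\tau_\rho]\Big|\le2\gamma\quad\text{for all }\rho. \tag{4}$$

On input $\underline z$, the circuit $D$ treats the entries independently. With probability $w(z_i)$ it gives $z_i$ a uniform random label, and otherwise it replaces $z_i$ by $\bot$. It then applies $T$. The values of $w$ are multiples of $\gamma/2$ and are computed with $3J$ copies of $T$, so $D$ has the stated size.

For property 2, condition on the set of positions that receive labels. Acceptance requires their number $m$ to be at least $\epsilon k/2$, and at most $\Delta(\underline z)$ of their $2^m$ labellings are consistent.

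For property 1, let $R$ be the distribution on $Y$ of a point drawn from $P$ and treated as above. Define another distribution $Q$ by choosing $i\le t$ uniformly and returning $x_i$ with a uniform label if $i\in I$, and $\bot$ otherwise. The left side of (4) equals $|\mathrm E_QT(\rho,\cdot)-\mathrm E_RT(\rho,\cdot)|$. Changing one coordinate at a time gives

$$|\mathrm E_{Q^k}T-\mathrm E_{R^k}T|\le2\gamma k=1/8.$$

Under $Q^k$, the chosen indices are distinct except with probability $k^2/t\le1/16$. At least $\epsilon k/2$ of them lie in $I$, except with probability $e^{-\epsilon k/8}\le1/16$. When both events occur, $T=1$. Hence $\mathrm E_{R^k}T\ge7/8-1/8=3/4$. □

Two sequences of distributions $\{P_n\}$ and $\{Q_n\}$ are *indistinguishable* if every family of polynomial–size circuits distinguishes them with advantage $n^{-\omega(1)}$. Uniform convergence or learnability holds *at inverse–polynomial accuracy* if, for every $c$, some sample size polynomial in $n$ suffices for $\epsilon=\delta=n^{-c}$.

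**Theorem 3.1** *Let $F$ be feasible and $\{P_n\}$ arbitrary. At inverse–polynomial accuracy the following are equivalent:*

**C1.** *$F$ is uniformly convergent under $\{P_n\}$.*

**C2.** *$F$ is uniformly convergent under every $\{Q_n\}$ indistinguishable from $\{P_n\}$.*

**C3.** *$F$ is learnable under every $\{Q_n\}$ indistinguishable from $\{P_n\}$.*

**Proof.** By Lemma 2.1, C1 says that for every $c$ there is a polynomial $t(n)$ with $M_{P_n}(n,t(n))\le n^{-c}$ for all large $n$.

- C1 ⇒ C2. Let $\epsilon=n^{-c}$. By C1 and (1), there is a polynomially bounded power of two $k\ge32/\epsilon$ such that $\mathrm E\log\Delta\le\epsilon k/16$ under $P_n^k$, for large $n$. By Markov's inequality, any $\epsilon$–test of length $k$ accepts $P_n^k$ with probability at most $1/4+2^{-\epsilon k/4}<1/2$.

  Suppose that $M_{Q_n}(n,2^{19}nk^5)\ge2\epsilon$ for infinitely many $n$. Lemma 3.1 then gives polynomial–size tests accepting $Q_n^k$ with probability at least $3/4$. Change one coordinate at a time, and fix the other coordinates and the coins. This distinguishes $P_n$ from $Q_n$ with advantage $1/4k$, a contradiction.

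- C2 ⇒ C3 follows from Lemma 2.1 and the remark after it.

- C3 ⇒ C1. We use empirical distributions, as in [GoKr92] and [GoKlKo23]. If C1 fails, there are $c$ and $n_1<n_2<\cdots$ such that $M_{P_n}(n,t)\ge2n^{-c}$ for $n=n_i$ and $t=n^i$. Then $d(\underline x)\ge tn^{-c}$ with probability at least $n^{-c}$.

  For large $i$, Hoeffding's inequality and a union bound show that, except with probability $e^{-\sqrt t}<n^{-c}$, every circuit of size $t^{1/4}$ has empirical mean within $t^{-1/4}$ of its true mean. Let $Q_n$ be uniform on the entries of a sample with both properties, and let $Q_n=P_n$ at all other lengths. Then $\{Q_n\}$ is indistinguishable from $\{P_n\}$. By Lemma 2.2, accuracy $n^{-c}/8$ requires $n^{i-c}/8-1$ examples at $n=n_i$, so C3 fails. □

## 4 Polynomial uniform convergence and polynomial–sample learnability: samplable case

From now on, convergence and learnability are meant over the samplable distributions unless one distribution is specified. Learnability forces compressible sequences to have few labellings.

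**Lemma 4.1** *If $F$ is polynomial–sample learnable, there are constants $K$ and $0<\alpha\le1/4$ such that every sequence $\underline z$ of length $k$ and complexity at most $s$ satisfies*
$$\log\Delta(\underline z)\le Ksk^{1-\alpha}.$$

**Proof.** Choose $c\ge1$ such that $(s/\epsilon)^c$ examples suffice for $\epsilon\le1/2$ and $\delta=1/2$. The circuit listing $\underline z$ is a sampler for the uniform distribution on its entries. If $d=d(\underline z)\ge1$, Lemma 2.2 gives $d/8-1\le(8sk/d)^c$. Hence $d\le16(8sk/d)^c$, and so $d\le16sk^{c/(c+1)}$. By (1) we may take $\alpha=1/(2c+2)$. □

We can now prove the first main result.

**Theorem 4.1** *Assume that one–way functions exist. For a feasible family $F$ the following are equivalent:*

**C1.** *$F$ is polynomially uniformly convergent.*

**C2.** *$F$ is polynomial–sample learnable.*

**C3.** *Every rule that returns a consistent member of $F_n$ learns $F$ with a polynomial sample size.*

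**C4.** *There is $\beta>0$ such that $M_{P_S}(n,t)=O(s/t^\beta)$ for all samplers $S$ of size $s$.*

*If these conditions hold and the consistency problem is in* P, *then a single polynomial–time algorithm, given $s$ but not $S$, learns $F$.*

**Proof.**

- C1 ⇒ C4. Taking $\delta=\epsilon$ gives $\mathrm E\pi^{(t)}\le2\epsilon$ for $t\ge(s/\epsilon)^c$, for some $c$. By Lemma 2.1, $M_{P_S}(n,t)\le8s/t^{1/c}+2/\sqrt t$.

- C4 ⇒ C1 and C4 ⇒ C3 follow from Lemma 2.1, the remark after it, and Markov's inequality.

- C3 ⇒ C2 is immediate.

- C2 ⇒ C4. Take $\alpha$ from Lemma 4.1 and $a$ from Theorem 2.1(1). Fix $S$ of size $s$ and $0<\epsilon\le1/2$. For a large constant $B$, let $k$ be the least power of two with $k\ge(Bs/\epsilon)^{2/\alpha}$, and let $\lambda=\lfloor k^{\alpha/2a}\rfloor$. If $B$ is large, pairs $(i,l)$ with $i\le k$ and $l\le\ell$ can be written in $\lambda$ bits. For $\varphi:\{0,1\}^\lambda\to\{0,1\}$ define
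$$z_i=S\big(\varphi(i,1),\dots,\varphi(i,\ell)\big),\qquad i=1,\dots,k.$$
If $\varphi$ is a random function, $\underline z$ has distribution $P_S^k$. If $\varphi=\varphi_\kappa$, then $\underline z$ has complexity $O(sk^{\alpha/2})$. For large $B$, Lemma 4.1 then gives
$$\log\Delta(\underline z)\le O(sk^{1-\alpha/2})\le\epsilon k/4 .$$

  Suppose that $M_{P_S}(n,t)\ge2\epsilon$ for some $t\ge2^{19}nk^5$. The test of Lemma 3.1 accepts $\underline z$ with probability at least $3/4$ in the first case, and at most $2^{-\epsilon k/4}\le1/4$ in the second. After fixing its coins, it gives a distinguisher of size $q(\lambda)$, where the polynomial $q$ does not depend on $S$, $\epsilon$ or $B$. For large $B$ the parameter $\lambda$ is large, and this contradicts Theorem 2.1(1).

  Therefore $M_{P_S}(n,t)<2\epsilon$ for all $t\ge B'(s/\epsilon)^{1+10/\alpha}$, with $B'$ constant. This is C4 with $\beta=\alpha/(\alpha+10)$.

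The last assertion follows from C4 and the predictor in (2). □

A stronger assumption extends the equivalence to families for which fitting a sample may be NP–hard. The following is a form of Rudich's conjecture that there are no nondeterministic natural proofs [Ru97].

**Hypothesis R.** *For all $\eta,b>0$ and all large powers of two $N$, every nondeterministic circuit of size $N^b$ that accepts at least half of $\{0,1\}^N$ accepts the truth table of some circuit of size at most $N^\eta$.*

**Theorem 4.2** *Under Hypothesis R, conditions C1–C4 of Theorem 4.1 are equivalent for every family whose consistency problem is in* NP/poly.

**Proof.** Only C2 ⇒ C4 needs a new argument. Pad $S$ so that $\ell$ is a power of two. Let $k$ be the least power of two with $k\ge(Bs/\epsilon^2)^{2/\alpha}$, where $B$ is a large constant, and let $N=k\ell\le k^2$. Suppose that $M_{P_S}(n,k)\ge2\epsilon$.

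For $\underline y\in\{0,1\}^k$, let $R_{\underline y}$ be the set of $(r_1,\dots,r_k)\in\{0,1\}^N$ such that some $f\in F_n$ satisfies $f(S(r_i))=y_i$ for at least $(1/2+\epsilon/4)k$ indices. It has nondeterministic circuits of size $N^{O(1)}$, which guess the indices and verify consistency.

Choose the $r_i$ and $\underline y$ uniformly. Changing one point changes $d$ by at most 1. By the bounded differences inequality, the points $S(r_i)$ have $d\ge\epsilon k$ except with probability $e^{-2\epsilon^2k}$. Choose $f$ to match $\underline y$ on a largest shattered subset, without looking at the other labels. Then $f$ matches at least $d+(k-d)/2-\epsilon k/4$ labels, except with probability $e^{-\epsilon^2k/8}$. Hence $R_{\underline y}$ has density at least $1/2$ for at least half of all $\underline y$.

Now let $(r_1,\dots,r_k)$ be the truth table of a circuit of size $N^{\alpha/4}\le k^{\alpha/2}$. The sequence $z_i=S(r_i)$ has complexity $O(sk^{\alpha/2})$. The table lies in $R_{\underline y}$ with probability at most $\Delta(\underline z)e^{-\epsilon^2k/8}$ over $\underline y$. Both $\log\Delta(\underline z)$ and the logarithm of the number of such circuits are $O(sk^{1-\alpha/2})=O(\epsilon^2k/B)$. So, for more than half of all $\underline y$, the set $R_{\underline y}$ contains no such table.

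Some $\underline y$ has both properties, contrary to Hypothesis R. Thus $M_{P_S}(n,k)<2\epsilon$, and C4 follows by monotonicity. □

These conditions do not reduce to the classical one. Blanc et al. [BlKoLaStTa25] separate learnability from VC dimension by means of a random set that evades all small samplers. Using a different set at each scale, we obtain a feasible example.

**Theorem 4.3** *There is a feasible, polynomially uniformly convergent family whose VC dimension is at least $2^{n/2-1}$ for all large $n$.*

**Proof.** Let $\mathcal M$ be the set of integers $m=2^{2^i}$ with $m_0\le m\le2^{n/4}$, where $m_0$ is a large constant. Independently for each $m\in\mathcal M$, choose a random polynomial of degree less than $m^2$ over $GF(2^n)$. Let $H_m$ be the set where the first $\log m$ bits of its value vanish. The events $x\in H_m$ have probability $1/m$ and are $m^2$–wise independent. Put

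$$F_n=\{A\subseteq X_n\mid\#(A\setminus H_m)\le m\text{ for all }m\in\mathcal M\}.$$

This class is closed under subsets, and a sample with $k$ positive points has to be checked only for $m<k$. So $F$ is feasible. The set $\bigcap_mH_m$ is shattered. Since $\prod_{m\in\mathcal M}m\le2^{n/2}$, Chebyshev's inequality shows that it has at least $2^{n/2-1}$ points with probability $1-o(1)$.

Fix a sampler $S$ of size $m$. Call $x$ *light* if $P_S(x)\le m^{-3}$, and let $Z$ be the mass of the light points of $H_m$. In the expansion of $\mathrm EZ^{m^2}$, each factor either repeats an earlier point or introduces a new one. Hence

$$\mathrm EZ^{m^2}\le(m^2\cdot m^{-3}+1/m)^{m^2},$$

and $Z>4/m$ has probability at most $2^{-m^2}$. For large $m_0$ we have $\sum_m2^{c_0m\log m-m^2}<1/2$. We can thus fix the polynomials so that the shattered set is large and $Z\le4/m$ for all $m$ and $S$.

A shattered set belongs to $F_n$. It therefore consists of at most $m^3$ points that are not light, at most $m$ points outside $H_m$, and light points of $H_m$. So $M_{P_S}(n,t)\le6/m$ for $t\ge m^4$.

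Given $s$ and $\epsilon$, let $y=\max\{s,6/\epsilon,m_0\}$. Either $\mathcal M$ meets $[y,y^2]$, or $2^n<y^8$ and we use $M_{P_S}(n,t)\le2^n/t$. In both cases $M_{P_S}(n,t)\le\epsilon$ for $t\ge y^9$. Lemma 2.1 completes the proof. □

On the other hand, both the restriction on consistency and some complexity assumption are needed in Theorem 4.1.

**Theorem 4.4** *There is a family with consistency problem in* coNP *that is polynomial–sample learnable but not polynomially uniformly convergent. Consequently, if C1 and C2 of Theorem 4.1 are equivalent for all feasible families, then* NP ⊄ P/poly.

**Proof.** Let $c=c_0+4$. Let $F_n$ consist of the sets $A$ that have at most $cs\sqrt k$ points in common with each sequence of length $k$ and complexity at most $s$, for all $k$ and $s$. This class is closed under subsets. A violation is witnessed by a circuit with $s\le\#A$ and $k\le(\#A)^2$, so consistency is in coNP. If NP ⊆ P/poly, the family is feasible.

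1. *$F$ is learnable.* Fix $A\in F_n$, a sampler $S$ of size $s$, and a power of two $k$. Let $\theta$ be the total mass of the points $x\in A$ with $P_S(x)\le1/k$. Apply $S$ to the values of a random affine map $\{0,1\}^{\log k}\to\{0,1\}^\ell$. This gives a pairwise independent sequence of complexity $O(s\log k)$.

   By inclusion–exclusion, each such $x$ occurs in it with probability at least $kP_S(x)/2$. Hence $k\theta/2=O(s\sqrt k\log k)$. The rule that returns the positive points among $k^2$ examples has expected error at most $\theta+1/k=O(s\log k/\sqrt k)$.

2. *$F$ is not uniformly convergent.* Draw $t=\lfloor2^{n/4}\rfloor$ uniform points. Only constraints with $s\le t$ and $k\le t^2$ can be violated. A given one is violated with probability at most $(tk/2^n)^{cs}\le2^{-csn/4}$, and there are at most $2^{c_0sn/4}$ circuits of size at most $s$. So the sample belongs to $F_n$ except with probability $\sum_{s\ge1}2^{-sn}=o(1)$. As an event, it has relative frequency 1 and probability at most $2^{-3n/4}$. □

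## 5 Polynomial–sample learnability and efficient learnability: samplable case

We now show that efficient learning needs no complexity assumption. Where uniform convergence holds, the predictor in (2) works. Where it fails, we build a learner from the test of Lemma 3.1.

The first step shows that concepts have small approximating circuits. It uses the generator of Nisan and Wigderson [NiWi94], in the spirit of [CaImKaKo16].

**Lemma 5.1** *Let $F$ be feasible and polynomial–sample learnable. For every sampler $S$ of size $s$, every $f\in F_n$ and every $0<\eta\le1/2$, some circuit of size $(s/\eta)^{O(1)}$ agrees with $f\circ S$ on all but a fraction $\eta$ of $\{0,1\}^\ell$.*

**Proof.** Let $k=2^j$. Let $q$ be a power of two with $\ell<q\le2\ell$, and let $a_1,\dots,a_\ell\in GF(q)$ be distinct. For $i\in\{0,1\}^j$, let $p_i$ be the polynomial of degree less than $j$ whose coefficients are the bits of $i$. For a table $y:\{1,\dots,\ell\}\times GF(q)\to\{0,1\}$ put

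$$r_i=\big(y(l,p_i(a_l))\big)_{l\le\ell},\qquad x_i=S(r_i).$$

Two different $r_i$ read fewer than $j$ common entries of $y$. For every $y$, the sequence $\underline x$ has complexity $(sj)^{O(1)}$. By Lemma 4.1 we can choose $k=(s/\eta)^{O(1)}$ so that the bound of Lemma 2.3 is at most $\eta$ for every $y$.

Take $y$ uniformly at random. By averaging, fix the position $i$, the set of hidden labels, and the entries of $y$ not read by $r_i$, so that the error remains at most $\eta$. Only $r=r_i$ is still random, and it is uniform.

Each point of $\underline x$ is computed from $r$ by a copy of $S$. Each visible label depends on fewer than $j$ bits of $r$, so it can be read from a table of size at most $k$. The circuit computes the completion and outputs its $i$-th label. □

The next lemma is Yao's XOR lemma. We give Levin's proof [Le87], because we need it for a bit that is not determined by the input.

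**Lemma 5.2** *Let $(W_1,B_1),\dots,(W_u,B_u)$ be independent copies of a pair $(W,B)$, with $W$ a string and $B=\pm1$. Suppose that a circuit $G$ of size $\sigma$ with values $\pm1$ satisfies*
$$\mathrm E[G(W_1,\dots,W_u)B_1\cdots B_u]\ge\theta>(1-\epsilon)^u.$$
*Then a circuit of size $(\sigma/\theta\epsilon)^{O(1)}$ computes $B$ from $W$ with error at most $\epsilon$.*

**Proof.** Let $\theta'$ be the actual expectation, and let $g(w)=\mathrm E[G(w,W_2,\dots,W_u)B_2\cdots B_u]$. If $|g(w)|>\theta'/(1-\epsilon)$ for some $w$, fix $W_1=w$, negate $G$ if necessary, and repeat with one copy fewer. Correlations are at most 1, so this happens fewer than $u$ times.

When the process stops, $\theta'\ge\theta$, and $(1-\epsilon)g/\theta'$ takes values in $[-1,1]$ and has correlation $1-\epsilon$ with $B$. Estimate $g(W)$ from $\lceil(\theta\epsilon)^{-2}\rceil$ independent draws of the remaining pairs. The mean absolute error is at most $\theta\epsilon$. Scale the estimate by $(1-\epsilon)/\theta'$ and truncate it to $[-1,1]$. Its correlation with $B$ is at least $1-2\epsilon$, so comparison with a uniform threshold in $[-1,1]$ predicts $B$ with error at most $\epsilon$. Fix the draws and the threshold by averaging. □

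The idea of the following lemma is that concepts which are hard to learn would generate pseudorandom samples [BlFuKeLi93]. By Lemma 5.1 these samples would be close to compressible ones, which the test rejects. The generator follows the range extensions of weak pseudorandom functions in [DaNi02] and [MaSj07]. The final minimax step is as in [LiYo94] and [OlSa17].

**Lemma 5.3** *Let $F$ be feasible and polynomial–sample learnable. For every sampler $S$ of size $s$ and every $0<\epsilon\le1/2$, there is a power of two $k$, with $32/\epsilon\le k\le(s/\epsilon)^{O(1)}$, for which the following holds. If $P_S$ has an $\epsilon$–test $D$ of length $k$ and size $\sigma$, then $\{f\circ S\mid f\in F_n\}$ has a predictor under the uniform distribution with $k$ examples, size $(\sigma s/\epsilon)^{O(1)}$, and error $2\epsilon$.*

**Proof.** Write $k=2^j$, and put $u=\lceil2j/\epsilon\rceil$ and $L=u\ell$. The value of $k$ is chosen in step 2. Fix any distribution $\mu$ on $F_n$.

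*Step 1: the generator.* For $\mathbf f=(f_1,\dots,f_u)\in F_n^u$ and $v=(r_1,\dots,r_u)\in\{0,1\}^L$, let

$$\chi_{\mathbf f}(v)=f_1(S(r_1))\oplus\cdots\oplus f_u(S(r_u)).$$

For each $h=1,\dots,j$, draw $L$ tuples from $\mu^u$. Let $G_h:\{0,1\}^L\to\{0,1\}^L$ have the corresponding functions $\chi_{\mathbf f}$ as coordinates. Draw $v_0,y_1,\dots,y_j$ uniformly from $\{0,1\}^L$. All these choices are independent. Define

$$v_{2^{h-1}+i}=G_h(v_i\oplus y_h),\qquad 1\le h\le j,\quad 0\le i<2^{h-1}. \tag{5}$$

Let $x_i$ be the value of $S$ on the first block of $v_i$. Because of the mask $y_h$, each argument in (5), taken alone, is uniform and independent of $G_h$.

*Step 2: the test rejects $\underline x$.* Replace every function $f\circ S$ in the maps $G_h$ by a circuit from Lemma 5.1, with $\eta=\epsilon/(64jLu)$. Call the resulting sequence $\underline z$. Each entry is obtained from $v_0$ by applying at most $j$ maps, selected by the binary digits of its index. So $\underline z$ has complexity $(sj/\epsilon)^{O(1)}$. By Lemma 4.1 we can choose $k=(s/\epsilon)^{O(1)}$, independently of $\mu$, such that

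$$k\ge\max\{32/\epsilon,\,2L\}\qquad\text{and always}\qquad\log\Delta(\underline z)\le\epsilon k/8.$$

Computing $x_i$ takes at most $jLu$ evaluations of concepts, and $z_i=x_i$ if the approximating circuits are right at all of them. So $z_i\ne x_i$ has probability at most $\epsilon/64$. With probability at least $7/8$ the sequences differ in at most $\epsilon k/8$ places, and then $\log\Delta(\underline x)\le\epsilon k/4$. Thus $D$ accepts $\underline x$ with probability at most $1/8+2^{-\epsilon k/4}\le1/4$.

*Step 3: prediction for a random target.* Let $N=L(k-1)$, and list the $N$ bits of $v_1,\dots,v_{k-1}$ in order. In experiment $m$, the first $m$ bits are replaced by independent uniform bits, and the later ones are computed by (5). Experiment 0 is the generator, and experiment $N$ produces $P_S^k$. Hence for some $m$ the acceptance probability rises by at least $1/2N$ from experiment $m-1$ to experiment $m$.

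The bit in question is $\chi_{\mathbf f}(v_i\oplus y_h)$, for some $h$, some $i<2^{h-1}$, and one tuple $\mathbf f$ of $G_h$. Run experiment $m$. Guess the substituted bit if $D$ rejects, and its complement if $D$ accepts. This guess equals $\chi_{\mathbf f}(v_i\oplus y_h)$ with probability at least $1/2+1/2N$.

To implement the guess, define $(W,B)$ as follows. Draw $f$ from $\mu$. Let $W$ consist of $k$ uniform strings labelled by $f\circ S$ and one further uniform string $r$, and let $B=(-1)^{f(S(r))}$. Take $u$ independent copies, whose targets play the role of $\mathbf f$.

In experiment $m$, the arguments $v_{i'}\oplus y_h$ with $i'<2^{h-1}$ are independent and uniform. Assemble them from the strings in the $u$ copies of $W$, using the unlabelled strings for $i'=i$. The labels then supply $\chi_{\mathbf f}$ at every $i'\ne i$, and drawing $y_h$ determines the $v_{i'}$. The tuple $\mathbf f$ is used nowhere else.

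All other tuples are independent of these copies. Evaluate them with circuits from Lemma 5.1, this time with $\eta=1/(4N^2u)$. Experiment $m$ makes at most $Nu$ evaluations, each at a uniform string independent of the concept evaluated. So the replacement changes the outcome with probability at most $1/4N$.

Fix the other tuples and all coins by averaging. We obtain a circuit of size $(\sigma k)^{O(1)}$ whose correlation with $B_1\cdots B_u$ is at least

$$\frac1{2N}>k^{-2}>e^{-2j}\ge(1-\epsilon)^u.$$

By Lemma 5.2, a circuit of size $(\sigma s/\epsilon)^{O(1)}$ computes $B$ from $W$ with error at most $\epsilon$.

*Step 4: prediction for every target.* The size bound does not depend on $\mu$. By the minimax theorem, some distribution on circuits of that size has error at most $\epsilon$ for each $f\in F_n$. Let $w$ be their input length, and draw $O(w/\epsilon^2)$ of them, rounding this number up to a power of two. By Hoeffding's inequality, for some outcome their average output is within $\epsilon$ of its expectation on all $2^w$ inputs. A uniformly chosen circuit from this list is the required predictor. □

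This gives the second main result.

**Theorem 5.1** *Over the samplable distributions, a feasible family is polynomial–sample learnable iff it is efficiently learnable.*

**Proof.** One direction is immediate. For the other, fix $S$ of size $s$ and $0<\epsilon\le1/2$. Take $k$ from Lemma 5.3 and put $\eta=\epsilon/(k+1)$. With $a$ as in Theorem 2.1(2), choose a power of two $k'\ge k$, of order $(s/\epsilon)^{O(1)}$, such that

$$K\big((s\log k'/\eta)^a+s\big)(k')^{-\alpha}\le\epsilon/4. \tag{6}$$

Let $t=2^{19}n(k')^5$. There are two cases.

1. *$M_{P_S}(n,t)<2\epsilon$.* The predictor in (2) has polynomial size and error $O(\epsilon\log(s/\epsilon))$.

2. *$M_{P_S}(n,t)\ge2\epsilon$.* Lemma 3.1 gives $\epsilon$–tests of polynomial size and of lengths $k$ and $k'$. Compose the longer test with $S$ in each coordinate. It accepts a uniform sequence with probability at least $3/4$. By (6) and Lemma 4.1, it accepts any sequence of complexity at most $(s\log k'/\eta)^a$ with probability at most $2^{-\epsilon k'/4}\le1/4$. Theorem 2.1(2) therefore gives an inverter $V$ for $S$ of polynomial size.

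   Given $k$ examples and a fresh point, apply $V$ independently to all $k+1$ points, keeping the labels. Jointly with the label to be predicted, the result is within statistical distance $(k+1)\eta=\epsilon$ of uniform strings labelled by $f\circ S$. Now apply the predictor of Lemma 5.3. The total error is at most $3\epsilon$.

In both cases there is a predictor of size $(s/\epsilon)^{O(1)}$ and error $O(\epsilon\log(s/\epsilon))$. To learn with accuracy $\epsilon_0$ and confidence $1-\delta$, take $\epsilon$ to be a sufficiently small constant multiple of $(\epsilon_0\delta/s)^2$. □

Learnability under one distribution would not suffice here. As in [DuPo26], add a random function $h$ to the class of sets of at most $2^{n/2}$ points. The family stays feasible, since the table of $h$ is needed only for samples with more than $2^{n/2}$ entries. It also stays polynomial–sample learnable under the uniform distribution, but no small circuit approximates $h$. The class $\{h\}$ shows that feasibility cannot be dropped either.

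## 6 Conclusions and open problems

For feasible families, both basic facts of distribution–free learning extend to samplable distributions, although the VC dimension no longer describes them. Polynomial sample size implies learners of polynomial size, unconditionally. It also implies polynomial uniform convergence if one–way functions exist. In that case the parameter $M(n,t)$ of [BeCaMoPa92] characterizes learnability as well. For a single distribution, at inverse–polynomial accuracy, the same parameter characterizes the learnability that persists under computational indistinguishability.

The exact assumption behind Theorem 4.1 remains open: it lies between the existence of one–way functions and NP ⊄ P/poly. The learners of Theorem 5.1 are nonuniform and depend on the sampler, and we do not know how to remove either feature without an assumption. Finally, we have not determined how far the fifth power in Lemma 3.1 can be lowered.
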